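\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Sharp Worst-Case Bounds for the Convex Relaxation of Tyler's Estimator in Structured Elliptical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study COCA, the semidefinite relaxation by which Soloveychik and Wiesel impose convex structure on Tyler's scatter estimator. COCA is known to be consistent. We determine its worst-case accuracy up to constant factors. In dimension $p$, once the sample size $n$ exceeds a multiple of $p^4/\log p$, its affine invariant error is $O\big(p\,(n\min\{p,\log n\})^{-1/4}\big)$ for all convex structures, all shape matrices and all norms in the objective. For no fixed norm can the threshold or the rate be improved. Below the threshold the worst-case error is infinite, even for Toeplitz or banded matrices. Above it, a structure with a single parameter attains the bound. In comparison, Tyler's estimator ignores the structure and has error $O(p/\sqrt n)$. We also show that the exponent $1/4$ is sharp for the ordinary Frobenius error, and that the non-convex program which COCA relaxes is not uniformly consistent.
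\end{abstract}

\section{Introduction}
Whitening, adaptive detection and beamforming require a covariance estimate that is accurate in every direction, including directions of low power. For heavy-tailed data the standard choice is Tyler's M-estimator \cite{tyler}. When the covariance is known to be Toeplitz, banded or otherwise structured, one hopes to use this knowledge to reduce the number of samples. In this paper we ask how much of this hope is realized by convex relaxation.

The unstructured problem is now well understood. Finite sample bounds for Tyler's estimator were given in \cite{sw15}. Franks and Moitra \cite{fm} removed their dependence on the condition number, and Lau and Ramachandran \cite{lr} showed that order $p$ samples suffice for a small relative spectral error. Finite sample bounds are also available under group symmetry \cite{stw}.

General convex structure is harder, since Tyler's likelihood is not convex. Soloveychik and Wiesel \cite{sw} wrote Tyler's equation as a Generalized Method of Moments (GMM) program and relaxed it to a convex program named COCA. They proved that COCA equals Tyler's estimator in the absence of structure, and that it is consistent in the presence of structure. Their simulations favored it over both Tyler's estimator and its projection, and they left its performance analysis open. Later work introduced other estimators \cite{sbp,rcomet}. To our knowledge, no rate of convergence and no lower bound has been published for COCA under a structure constraint.

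Here we give matching upper and lower bounds. They are governed by the quantity $\tau$ in
\begin{equation}
\ell=\min\{p,\log n\},\qquad \eta=\frac{p}{\sqrt n},\qquad \tau=\frac{p^2}{\sqrt{n\ell}} .
\end{equation}
The error of Tyler's estimator is $O(\eta)$. First, we prove that if $\tau$ is small, the error of COCA is $O(\sqrt\tau)$ whatever the structure, the norm and the condition number. Second, we prove that if $\tau$ is large, the error can be made arbitrarily large within the structures that motivated COCA. The transition occurs at $n\asymp p^4/\log p$. Third, we construct a one-parameter structure on which the error is of order $\sqrt\tau$. Thus the consistency theorem of \cite{sw} can be made uniform, and the best uniform rate is $n^{-1/4}$.

Section II defines the problem and Section III reviews the known results. Section IV proves the upper bound. Section V presents the lower bounds and discusses their scope. The longer proofs are collected in the Appendix.

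All matrices are hermitian. We write $\|X\|_F$ and $\|X\|_2$ for the Frobenius and spectral norms, $X^\circ$ for the traceless part of $X$, and $t_\pm=\max\{\pm t,0\}$. The coordinates of a vector $u$ are $u^{(1)},\dots,u^{(p)}$. A failure probability $\alpha\in(0,1)$ is fixed throughout, and w.h.p.\ means with probability at least $1-\alpha$. Each proof intersects a bounded number of such events, among which $\alpha$ is divided. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants. They depend only on $\alpha$ and may change from line to line.

\section{Model and problem formulation}
\subsection{Elliptical samples}
Let $x_1,\dots,x_n\in\mathbb C^p$, $p\ge2$, be i.i.d.\ centered elliptical vectors with shape matrix $\Theta_0\succ0$, $\Tr\Theta_0=p$. We only use the fact that the vectors
\[
u_i=\Theta_0^{-1/2}x_i/\|\Theta_0^{-1/2}x_i\|
\]
are independent and uniform on the unit sphere. A uniform vector can be written as $u=z/\|z\|$, where $z$ is standard complex Gaussian and $\|z\|$ is independent of $u$. It satisfies
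\begin{equation}\label{mom}
\E[p\,uu^H]=I,\qquad \E[p\,(u^HXu)\,uu^H]=\frac{(\Tr X)I+X}{p+1}.
\end{equation}

\subsection{Structure and estimator}
A \emph{structure} is a closed convex set $\cS$ of positive semidefinite matrices of trace $p$ that contains $\Theta_0$. Given a norm $\|\cdot\|$, COCA solves
\begin{equation}\label{coca}
\min_{\Theta\in\cS,\ d_i\ge0}\ \Big\|\Theta-\frac1n\sum_{i=1}^nd_ix_ix_i^H\Big\|
\quad\text{subject to}\quad d_ix_ix_i^H\preceq p\,\Theta,\quad i=1,\dots,n.
\end{equation}
We allow $d_i=0$ so that the minimum is attained. The non-relaxed GMM program instead fixes $d_i=p/(x_i^H\Theta^{-1}x_i)$.

We work in whitened coordinates. Put $A=\Theta_0^{-1/2}\Theta\Theta_0^{-1/2}$ and
\[
M(a)=\frac pn\sum_{i=1}^na_iu_iu_i^H,\qquad G=M(\mathbf 1)-I,\qquad \omega(A,u)=\inf_{y^Hu=1}y^HAy .
\]
After rescaling the $d_i$, the matrix inside the norm and the constraints of (\ref{coca}) become
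\begin{equation}\label{white}
R=\Theta_0^{1/2}\big(A-M(a)\big)\Theta_0^{1/2},\qquad 0\le a_i\le\omega(A,u_i).
\end{equation}
We call $R$ the \emph{residual}. The function $\omega(\cdot,u)$ is concave and homogeneous, hence superadditive. It satisfies $\lambda_{\min}(A)\le\omega(A,u)\le u^HAu$, and equals $1/(u^HA^{-1}u)$ when $A\succ0$.

The norm may depend on $\cS$ and on the data. It has \emph{distortion at most $D$} if, after multiplication by a scalar, it always satisfies
\[
\|X\|_F\le\|X\|\le D\|X\|_F .
\]
The Frobenius norm has $D=1$, the trace and spectral norms have $D=\sqrt p$, and every fixed norm has finite distortion. The adaptive norm $\|W^{-1/2}XW^{-1/2}\|_F$, where $W$ is a pilot estimate of trace $p$ plus a loading $\epsilon I$, has distortion at most $1+p/\epsilon$.

\subsection{Problem}
We measure the error of $\Theta$ through the eigenvalues of $A$:
\[
\rho(\Theta)=\min_{t\in\mathbb R}\Big(\sum_{j=1}^p(\log\lambda_j(A)-t)^2\Big)^{1/2},\qquad \chi(\Theta)=\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)} .
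\]
Both are infinite for singular $\Theta$. Up to the factor $\sqrt{p/(p+1)}$, $\rho$ is the Fisher information distance between shapes. One has
\begin{equation}\label{losses}
\log\chi(\Theta)\le\sqrt2\,\rho(\Theta),\qquad \|\Theta-\Theta_0\|_F\le Cp\,\rho(\Theta).
\end{equation}
Our goal is to find the worst-case error of the solutions of (\ref{coca}). We bound $\rho$ from above and $\chi$ from below, so the results are sharp for both losses.

\section{Existing results}
\subsection{Tyler's estimator}
For real samples, the relative Frobenius error of Tyler's estimator is $O(\eta)$ when $n\ge Cp^2$ \cite[Theorem 1.2]{fm}. Its relative spectral error is $O(\sqrt{p/n})$ when $n\ge Cp$ \cite[Theorem 1.1]{lr}. As a benchmark we use the complex form of the first bound, which is verified in Appendix B:
\begin{equation}\label{tyl}
\rho(\Theta^{\rm Tyler})\le C\eta\quad\text{w.h.p., if } n\ge Cp^2 .
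\end{equation}

\subsection{Structured estimators}
Projecting Tyler's estimator onto $\cS$ in the Frobenius norm cannot increase its Frobenius error. Sun, Babu and Palomar \cite{sbp} compute stationary points of the constrained likelihood. Meriaux et al.\ \cite{rcomet} obtain asymptotic efficiency by a covariance matching step based on Tyler's estimator. The result closest to ours is \cite[Theorem 2]{sw}, which states that COCA converges to $\Theta_0$ when $p$, $\cS$, $\Theta_0$ and the norm are fixed and $n\to\infty$.

\section{Uniform consistency of COCA}
\subsection{Correcting the weights}
We need three properties of the sample, which are proved in Appendix A. The first is standard.

\begin{lemma}\label{noise}
There is a constant $K$ such that the following holds for $n\ge p$. For a fixed function $g$ from the sphere to $[0,2]$, w.h.p.\ the matrix $H=M\big((g(u_i))_i\big)-\E[p\,g(u)uu^H]$ satisfies
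\begin{equation}\label{size}
\|H\|_F\le K\eta,\qquad \|H\|_2\le K\eta/\sqrt p .
\end{equation}
\end{lemma}

The second says that noise of this size can be cancelled exactly while no weight is raised by more than $O(\tau/p)$. Put $\theta=1/576$, and call $J\subset\{1,\dots,n\}$ \emph{large} if $|J|\ge(1-\theta)n$.

\begin{lemma}\label{corr}
There is a constant $K_1$ such that the following holds w.h.p.\ for $n\ge\max\{p^3,C\}$, with
\[
\gamma=K_1\tau/p .
\]
For every large $J$ and every $H$ obeying (\ref{size}), there is $\delta\in\mathbb R^n$ with $M(\delta)=H$ and $-\frac12\le\delta_i\le\gamma\,\mathbf 1_{\{i\in J\}}$ for all $i$.
\end{lemma}

The third concerns the nonnegative quantity $\var(P,u)=\|Pu\|^2-(u^HPu)^2$.

\begin{lemma}\label{curv}
Let $n\ge\max\{p^3,C\}$. W.h.p., for every $P$ the set of $i$ with $\var(P,u_i)\ge c\|P^\circ\|_F^2/p$ is large.
\end{lemma}

\subsection{The upper bound}
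\begin{theorem}\label{upper}
Suppose that $\tau\le c$, which holds when $n\ge Cp^4/\log p$. W.h.p., simultaneously for all structures and all norms, every solution of (\ref{coca}) satisfies
\[
\rho(\Theta^{\rm COCA})\le C\sqrt\tau=\frac{Cp}{(n\ell)^{1/4}} .
\]
\end{theorem}
\begin{proof}
We show that the residual of a point far from $\Theta_0$ can be multiplied by a scalar smaller than one. This lowers every norm.

Since $\ell\le p$, the hypothesis gives $n\ge p^3/c^2$, so the three lemmas apply. Let $(A,a)$ be a solution, $s=\lambda_{\max}(A)$ and $P=s(A+sI)^{-1}$. The eigenvalues $\pi_j$ of $P$ lie in $[\frac12,1]$, and the smallest equals $\frac12$. The concave function $t\mapsto\omega(A+tI,u)$ has derivative $\|Pu\|^2/(u^HPu)^2\ge1+\var(P,u)$ at $t=s$. Therefore
\begin{equation}\label{gap}
\omega(A+sI,u)\ge\omega(A,u)+s\big(1+\var(P,u)\big).
\end{equation}

Assume that $J=\{i:\var(P,u_i)>\gamma\}$ is large. Lemma \ref{corr} with $H=-G$ yields a vector $e=\mathbf 1+\delta$ with
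\begin{equation}\label{iso}
M(e)=I,\qquad 0\le e_i\le1+\gamma\,\mathbf 1_{\{i\in J\}} .
\end{equation}
Put $A'=A+sI$ and $a'=a+se$. By (\ref{gap}), $0\le a_i'\le\omega(A',u_i)$, and the upper inequality is strict on $J$. Hence
\[
\Tr\big(A'^{-1}M(a')\big)=\frac pn\sum_i\frac{a_i'}{\omega(A',u_i)}<p,
\]
so $A'-M(a')\ne0$. But $A'-M(a')=A-M(a)$, so $R\neq0$. The pair $(A',a')/(1+s)$ corresponds to $(\Theta+s\Theta_0)/(1+s)\in\cS$. It is feasible and has residual $R/(1+s)$, which contradicts optimality.

Thus $J$ is not large, and Lemma \ref{curv} gives $\|P^\circ\|_F^2\le Cp\gamma\le C\tau$. For small $\tau$ all the $\pi_j$ then lie in $[0.5,0.6]$. On this interval $\log(1/\pi-1)$ is $5$-Lipschitz. As $\lambda_j(A)=s(1/\pi_j-1)$, we obtain $\rho\le5\|P^\circ\|_F\le C\sqrt\tau$.
\end{proof}

\section{Lower bounds}
\subsection{Toeplitz, banded and DOA structures}
We first show that the sample size in Theorem \ref{upper} is necessary.

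\begin{theorem}\label{threshold}
Let $p\ge C$ and $n\le cp^4/\log p$. Suppose that $\dim\spn\cS\le cp^2$, and that $\cS$ contains $p\,vv^H$ and $\frac p{p-1}(I-vv^H)$ for some unit vector $v$. For $\kappa\ge1$ let
\[
\Theta_0=\nu\big(I-vv^H+\kappa^{-1}vv^H\big)\in\cS,
\]
where $\nu\in[1,2]$ normalizes the trace. The following hold w.h.p.\ for all solutions of (\ref{coca}).
\begin{enumerate}
\item For the Frobenius norm, $\chi(\Theta^{\rm COCA})\ge\zeta\kappa$, where $\zeta>0$ depends on $\cS$, $v$ and the $u_i$, but not on $\kappa$.
\item If $n\ge p^3$, then for every norm of distortion at most $D$,
\[
\chi(\Theta^{\rm COCA})\ge c\sqrt{\frac{\kappa}{Dp}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

In both cases the error tends to infinity with the condition number $\kappa$, whereas the error of Tyler's estimator does not depend on $\kappa$. The hypotheses hold for the following structures.
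\begin{itemize}
\item \textbf{Toeplitz}: the dimension is $2p-1$, and $v=(1,\dots,1)^T/\sqrt p$.
\item \textbf{Banded}: the bandwidth may be as large as a small multiple of $p$, and $v$ is a coordinate vector.
\item \textbf{Direction of Arrival (DOA)}: take a uniform linear array with unknown noise power and a grid containing the $p$ Fourier angles. The matrices are Toeplitz, and $v$ is as in the first item.
\end{itemize}

\subsection{A structure with one parameter}
Next we show that the rate in Theorem \ref{upper} is attained, including its dependence on $p$ and $\ell$.

\begin{theorem}\label{rate}
Let $p\ge C$, $\tau\le c$ and $\kappa\ge CDn^{1/4}$. There are a matrix $\Theta_0$ of condition number $\kappa$ and a structure $\cS$, equal to the positive semidefinite part of a line of diagonal matrices, with the following property. W.h.p., for every norm of distortion at most $D$, every solution of (\ref{coca}) satisfies
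\[
\log\chi(\Theta^{\rm COCA})\ge c\sqrt\tau .
\]
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Conjugation by the Fourier matrix turns this example into a line of circulant, hence Toeplitz, matrices.

\subsection{Frobenius error}
The experiments in \cite{sw} use the loss $\|\Theta-\Theta_0\|_F$. For fixed $p$, Theorem \ref{upper} and (\ref{losses}) bound it by $O(n^{-1/4})$. This exponent is also sharp.

\begin{prop}\label{frob}
Let $p=3$, $n\ge C$ and $\kappa\ge CDn^{1/4}$. There are $\Theta_0$ of condition number $\kappa$ and a one-parameter structure such that, with probability at least $0.4$, every solution of (\ref{coca}) for a norm of distortion at most $D$ satisfies $\|\Theta^{\rm COCA}-\Theta_0\|_F\ge cn^{-1/4}$.
\end{prop}

The worst-case mean squared error of COCA is therefore at least of order $n^{-1/2}$. By (\ref{losses}) and (\ref{tyl}), the squared errors of Tyler's estimator and of its projection are $O(1/n)$ w.h.p.\ on the same example.

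\subsection{The non-relaxed program}
One might try to avoid these losses by solving the GMM program exactly. However, that program has no uniform guarantee.

\begin{prop}\label{gmm}
Let $p=3$, $n\ge C$ and $\kappa\ge CD^2n$. There are $\Theta_0$ of condition number $\kappa$ and a segment $\cS\ni\Theta_0$ such that, with probability at least $0.4$, every global solution of the GMM program for a norm of distortion at most $D$ satisfies $\chi\ge1+c$.
\end{prop}

Both propositions are proved in Appendix E.

\subsection{Discussion}
The threshold can be understood as follows. To cancel the sampling noise in the strong directions, COCA needs room to raise the weights by about $\tau/p$. It can buy room by inflating a weak eigenvalue, at a cost that a norm of bounded distortion barely registers. Even unlimited inflation raises a typical $\omega(A,u_i)$ by only about $1/p$. When $\tau$ is large this is never enough, and the inflation continues until the norm detects it.

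These are worst-case statements, and we have not optimized the constants. The examples in Theorem \ref{rate} and in the propositions depend on $n$, so they do not describe the limit law at a fixed $\Theta_0$. None of the results contradicts the simulations in \cite{sw}. The lower bounds also leave room for norms whose distortion grows with $\kappa$, such as whitening by an unloaded pilot estimate. Theorem \ref{threshold} shows that such growth is necessary: for $p^3\le n\le cp^4/\log p$, a bounded error requires distortion of order at least $\kappa/p$.

\section{Conclusion}
We have determined how far the consistency guarantee of COCA can be strengthened. It holds uniformly over structures, shapes and norms, with error of order $p(n\ell)^{-1/4}$ from order $p^4/\log p$ samples onward. For every fixed norm, both orders are optimal. Consequently, supplying correct structural information to COCA can give a much less accurate estimate than discarding that information.

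\appendices
\section{Proofs of Lemmas \ref{noise}--\ref{curv}}
We use Bernstein's inequality, symmetrization, contraction and the Vapnik--Chervonenkis (VC) inequality as in \cite{ver}. We also use two further facts.
\begin{itemize}
\item Sets defined by one polynomial inequality of degree at most two in $p^2$ real parameters form a class of VC dimension $O(p^2)$ \cite{gj}. Hence w.h.p.\ all their empirical frequencies are within $C\eta$ of their probabilities.
\item A nonzero real polynomial $F$ of degree at most four in Gaussian variables satisfies $\Pr(|F|\le\epsilon\,\E|F|)\le C\epsilon^{1/4}$ \cite{cw}.
\end{itemize}
The splitting of coefficients in the proof of Lemma \ref{corr} follows Montgomery-Smith \cite{ms}, whose idea was applied to random polytopes in \cite{lprt}. Counting the samples on which a function is large is the small-ball method of \cite{km}. Note that $n\ge p^3$ implies $\eta\le n^{-1/6}$.

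\begin{proof}[Proof of Lemma \ref{noise}]
We have $\E\|H\|_F^2\le4\eta^2$, and Markov's inequality gives the first bound. For a unit vector $y$, the number $y^HHy$ is an average of i.i.d.\ centered variables of bounded subexponential norm. Bernstein's inequality on a $\frac14$-net of at most $9^{2p}$ points gives $\|H\|_2\le K\sqrt{p/n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{corr}]
For a matrix $Y$ put $Q_i=p\,u_i^HYu_i$. By convex separation it suffices to prove, for all $Y$, $J$ and $H$, that
\begin{equation}\label{dual}
\Tr(HY)\le\frac\gamma n\sum_{i\in J}(Q_i)_++\frac1{2n}\sum_{i=1}^n(Q_i)_- .
\end{equation}

\emph{Anti-concentration.} Let $W=\sum_jy_j(|z^{(j)}|^2-1)$ and $\sigma^2=\sum_jy_j^2$. Then $\E W=0$, $\E W^2=\sigma^2$ and $\E W^4\le9\sigma^4$. H\"older's inequality gives $\E|W|\ge\sigma/3$, so $\E W_\pm\ge\sigma/6$. By the Paley--Zygmund inequality, with $b_0=1/144=4\theta$,
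\begin{equation}\label{pz}
\Pr(W\ge b_0\sigma)\ge b_0,\qquad\Pr(W\le-b_0\sigma)\ge b_0 .
\end{equation}

\emph{Two uniform estimates.} W.h.p., for all $Y$,
\begin{equation}\label{unif}
|\{i:Q_i\ge\Tr Y\}|\ge\frac{b_0n}2,\qquad \frac1n\sum_i(Q_i)_-\ge\E(z^HYz)_--C\eta\|Y\|_F .
\end{equation}
The first follows from (\ref{pz}) applied to the eigenvalues of $Y^\circ$, together with the VC bound. For the second, $\E(Q_i)_-=\E(z^HYz)_-$. By symmetrization with random signs $\varepsilon_i$ and contraction, the supremum of the deviation over $\|Y\|_F\le1$ has mean at most $2\E\|M(\varepsilon)\|_F\le2\eta$. This supremum is nonnegative, so Markov's inequality applies.

\emph{Splitting the spectrum.} Order the eigenvalues of $Y$ so that $|y_1|\ge\dots\ge|y_p|$, and let $r=\lceil\ell/100\rceil\le p$. Divide the indices into the $r$ residue classes modulo $r$. Let $\sigma_k$ be the Euclidean norm of the eigenvalues in the class of $k$, and put $N=\sum_{k=1}^r\sigma_k\ge\|Y\|_F$. By monotonicity,
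\[
\sigma_k\ge|y_k|,\qquad \sigma_k^2\ge y_r^2+y_{2r}^2+\cdots\ge\frac1r\sum_{j>r}y_j^2 .
\]
Consequently
\begin{equation}\label{HY}
\Tr(HY)\le\|H\|_2\sum_{j\le r}|y_j|+\|H\|_F\Big(\sum_{j>r}y_j^2\Big)^{1/2}
\le K\eta\Big(\frac1{\sqrt p}+\frac1{\sqrt r}\Big)N\le\frac{11K\tau}{p}N .
\end{equation}

Suppose first that $\Tr Y\ge b_0N/2$. By (\ref{unif}), at least $b_0n/4$ indices of $J$ have $Q_i\ge b_0N/2$. The first term on the right of (\ref{dual}) is then at least $\gamma b_0^2N/8$. This dominates (\ref{HY}) for $K_1=88K/b_0^2$.

Suppose now that $\Tr Y<b_0N/2$. Apply (\ref{pz}) to each of the $r$ independent classes. With probability at least $b_0^r$,
\[
z^HYz\le\Tr Y-b_0N\le-b_0N/2 .
\]
Since $b_0^r\ge b_0n^{-1/20}$ and $\eta\le n^{-1/6}$, the second part of (\ref{unif}) gives, for $n\ge C$,
\[
\frac1n\sum_i(Q_i)_-\ge\Big(\tfrac12b_0^2n^{-1/20}-C\eta\Big)\|Y\|_F\ge2K\eta\|Y\|_F\ge2\Tr(HY).
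\]
So (\ref{dual}) holds in both cases.
\end{proof}

\begin{proof}[Proof of Lemma \ref{curv}]
We may assume $P^\circ\ne0$. By (\ref{mom}), $\E\var(P,u)=\|P^\circ\|_F^2/(p+1)$. Hence $\|z\|^4\var(P,z/\|z\|)$ is a nonnegative quartic polynomial with mean $p\|P^\circ\|_F^2$. It exceeds $cp\|P^\circ\|_F^2$ with probability at least $1-\theta/4$. Also $\|z\|^2\le4p/\theta$ with probability at least $1-\theta/4$. Thus $\var(P,u)\ge c\|P^\circ\|_F^2/p$ with probability at least $1-\theta/2$. This inequality is quadratic in $P$, and the VC bound completes the proof.
\end{proof}

\section{A dual certificate}
Let $w_1,\dots,w_n$ be independent and uniform on the sphere of $\mathbb C^q$. Let $\cV$ be a fixed $k$-dimensional space of traceless $q\times q$ matrices. Define
\[
L(X)=\frac qn\sum_i(w_i^HXw_i)\,w_iw_i^H,\qquad\Gamma=L(I)-I,\qquad\Delta(B)=L(B)-\frac B{q+1}.
\]
The spectral gap of this self-adjoint map $L$ underlies the analysis in \cite{fm}. We need only an elementary estimate. By (\ref{mom}), a traceless $B$ has $\E\Delta(B)=0$ and $\E\|\Delta(B)\|_F^2\le\|B\|_F^2/n$. Let $\xi$ be the operator norm of $\Delta$ restricted to $\cV$, with respect to the Frobenius norm. Summing over an orthonormal basis gives $\E\xi^2\le k/n$. Since $\Tr\Gamma=0$ and $\Tr L(B)=\Tr(\Gamma B)$, every $B\in\cV$ satisfies
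\begin{equation}\label{quad}
\Tr\big((I+B)L(I+B)\big)\le q+2\|\Gamma\|_F\|B\|_F+\Big(\frac1{q+1}+\xi\Big)\|B\|_F^2 .
\end{equation}

To verify (\ref{tyl}), take $q=p$ and $w_i=u_i$, and let $\cV$ contain all traceless matrices. Scale the whitened Tyler estimator to $A=I+B$ with $B\in\cV$. Its fixed point equation and $\omega(A,u)\le u^HAu$ give $A\preceq L(A)$. So $\Tr A^2=p+\|B\|_F^2$ is at most the right side of (\ref{quad}). W.h.p.\ $\xi\le C\eta\le\frac16$ and $\|\Gamma\|_F\le C\eta$, and then $\|B\|_F\le C\eta$.

For the lower bounds, let $F$ be the orthogonal projection of $\Gamma$ onto $\cV^\perp$. It is traceless.

\begin{lemma}\label{cert}
Let $p\ge C$, $q\in\{p-2,p-1\}$, $n\ge p^2/2$ and $k\le cp^2$. Assume that $k=0$ or $n\le p^4$. For a suitable constant $K_2$ put
\[
\mu=K_2\sqrt{\ell/n}=K_2\eta^2/\tau,\qquad Y=\mu I-F,\qquad h_i=q\,w_i^HYw_i .
\]
Then $\Tr Y=\mu q$ and $\frac1n\sum_ih_i=\mu q-\|F\|_F^2$. Moreover, w.h.p.,
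\[
\eta^2/2\le\|F\|_F^2\le\|\Gamma\|_F^2\le2\eta^2,\qquad\|Y\|_F\le C\eta,\qquad0\le h_i\le2\mu q\ \text{ for all }i .
\]
\end{lemma}
\begin{proof}
The identities follow from $\Tr F=0$ and $\frac1n\sum_ih_i=\Tr(Y(I+\Gamma))$.

Put $X_i=qw_iw_i^H-I$, so that $\Gamma=\frac1n\sum_iX_i$ and $\|X_i\|_F^2=q(q-1)$. The variables $\Tr(X_iX_j)$, $i<j$, are centered and uncorrelated, with variance at most $q^2$. So $\|\Gamma\|_F^2$ has mean $q(q-1)/n$ and variance at most $2q^2/n^2$. By (\ref{mom}), $\E\|\Gamma-F\|_F^2\le k/n\le c\eta^2$. The inequalities of Chebyshev and Markov give the bounds on $F$ and $\Gamma$. The bound on $\|Y\|_F$ follows because $\mu\sqrt q\le K_2\eta$.

It remains to show that $|q\,w_i^HFw_i|\le\mu q$ for all $i$. Let $X_i^\perp$ be the projection of $X_i$ onto $\cV^\perp$. Then
\[
q\,w_i^HFw_i=\frac1n\sum_j\Tr(X_i^\perp X_j).
\]
The term $j=i$ contributes at most $q^2/n\le2q/\sqrt n$. For traceless $Z$ and Gaussian $z\in\mathbb C^q$ with direction $w$, we have $q\,w^HZw=\E[z^HZz\mid w]$. This variable is therefore centered, with subexponential norm at most $C\|Z\|_F$. Given $w_i$, the terms $j\ne i$ are thus independent and centered, with subexponential norm at most $Cq$. Bernstein's inequality and a union bound over $i$ give the bound $Cq\sqrt{(\log n)/n}$, which settles the case $\ell=\log n$. If $\ell=p$, then $n>p^4$, so $k=0$ and $F=\Gamma$. Lemma \ref{noise} then gives $\|F\|_2\le K\sqrt{p/n}$.
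\end{proof}

\section{Proof of Theorem \ref{threshold}}
Let $(\Theta,a)$ be a solution and write $\chi=\chi(\Theta)$. We may assume $\chi\le\kappa$, since otherwise both claims hold. As $\Tr\Theta=\Tr\Theta_0$, we have $\lambda_{\min}(A)\le1$ and hence $\lambda_{\max}(A)\le\chi$. Therefore
\begin{equation}\label{vv}
v^H\Theta v=\frac\nu\kappa\,v^HAv\le\frac{2\chi}\kappa\le2 .
\end{equation}

\emph{Step 1: compression.} Let $q=p-1$, and use a bar for compression to $v^\perp\cong\mathbb C^q$. Write the projection of $u_i$ onto $v^\perp$ as $r_iw_i$ with $r_i>0$ and $\|w_i\|=1$. The $w_i$ are independent and uniform. Let $\cV=\{(\bar X)^\circ:X\in\spn\cS\}$.

By (\ref{vv}), $m=\Tr\bar\Theta/q\ge\frac12$. Write $\bar\Theta/m=I+B$ with $B\in\cV$. Compressing the residual and the constraints $a_iu_iu_i^H\preceq A$ gives
\[
E:=\bar R/m=I+B-\frac pn\sum_ia_i'w_iw_i^H,\qquad0\le a_i'\le w_i^H(I+B)w_i,
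\]
where $a_i'=\nu a_ir_i^2/m$. Thus $\|R\|_F\ge\|E\|_F/2$. For every $Z$ with $w_i^HZw_i\ge0$ for all $i$,
\begin{equation}\label{test}
\Tr(ZE)\ge\Tr\big(Z(I+B)\big)-\Big(1+\frac1q\Big)\Tr\big(ZL(I+B)\big).
\end{equation}

\emph{Step 2: the residual is not small.} We claim that for $n\ge p^2/2$, w.h.p.,
\begin{equation}\label{res}
\|E\|_F\ge\min\{p^{-1/2},c\eta\}.
\end{equation}
We work on the event of Lemma \ref{cert}, intersected with the event $\xi\le\eta/200$. The latter holds w.h.p.\ because $k\le cp^2$. Here $\eta\le\sqrt2$ and $\|\Gamma\|_F\le2$.

Suppose that $\|E\|_F\le p^{-1/2}$. For $Z=I+B$ the left side of (\ref{test}) is at most $1+\|B\|_F$. With (\ref{quad}) this gives $\frac12\|B\|_F^2\le2+9\|B\|_F$, so $\|B\|_F\le20$.

Now take $Z=Y$. Since $\Tr(FB)=0$, we have $\Tr(Y(I+B))=\mu q$ and
\[
\Tr\big(YL(I+B)\big)=\mu q-\|F\|_F^2+\mu\Tr(\Gamma B)-\Tr\big(F\Delta(B)\big)\le\mu q+40\mu-\eta^2/3 .
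\]
Hence $\Tr(YE)\ge\eta^2/3-81\mu$. The hypothesis $n\le cp^4/\log p$ gives $\tau\ge1/(2\sqrt c)$, so $\mu=K_2\eta^2/\tau\le\eta^2/1000$. Thus $\Tr(YE)\ge\eta^2/4$, and $\|Y\|_F\le C\eta$ proves (\ref{res}).

If $n<p^2/2$, then $n+k+1\le q^2$. A fixed proper subspace of the hermitian matrices contains $w_iw_i^H$ with probability zero. So the $w_iw_i^H$ are almost surely linearly independent modulo $\cV+\mathbb RI$. It follows that $I$ has positive distance from $\cV+\spn\{w_iw_i^H\}$, and $\|E\|_F$ is at least this distance.

In both ranges of $n$, $\|R\|_F$ has a positive lower bound that does not depend on $\kappa$.

\emph{Step 3: the Frobenius norm.} The feasible residuals form a convex set. It contains $p\,vv^H$, obtained with zero weights, and $R$ is its point of least norm. Hence $p\,v^HRv\ge\|R\|_F^2$. Since $R\preceq\Theta$, (\ref{vv}) gives $\chi\ge\kappa\|R\|_F^2/(2p)$. With Step 2, this proves the first claim.

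\emph{Step 4: general norms.} Let $n\ge p^3$. Then $\eta\le p^{-1/2}$, so $\|R\|_F\ge c\eta$ by (\ref{res}). Put
\[
\lambda=\lambda_{\min}(A),\qquad f=A^{-1}v,\qquad\beta=1/(v^Hf).
\]
Then $\beta\le\chi\lambda$ and $\|f\|\ge1/\beta$. Lemma \ref{curv} with $P=ff^H/\|f\|^2$ gives a large set $J$ on which $|f^Hu_i|^2\ge c/(p\beta^2)$. The Sherman--Morrison formula gives
\[
\frac1{\omega(A,u)}-\frac1{\omega(A+\beta vv^H,u)}=\frac\beta2|f^Hu|^2 .
\]
Both values of $\omega$ are at least $\lambda$. So adding $\beta vv^H$ to $A$ raises $\omega(\cdot,u_i)$ by at least $c\lambda^2/(p\beta)$ for $i\in J$. Write this gain as $s\gamma$, so that $s\ge c\lambda^2/(\beta\tau)$.

Take $e$ as in (\ref{iso}). By superadditivity, the weights $a+se$ are feasible for $A+\beta vv^H+sI$. This matrix corresponds to $\Theta+(\beta\nu/\kappa)vv^H+s\Theta_0$, and its residual is $R+(\beta\nu/\kappa)vv^H$. Normalizing the trace divides everything by at least $1+s$ and gives a point of $\cS$. Optimality of $R$ yields
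\[
(1+s)\|R\|\le\|R\|+2D\beta/\kappa .
\]
Therefore
\[
c\eta\le\|R\|_F\le\frac{2D\beta}{\kappa s}\le\frac{CD\tau\chi^2}\kappa .
\]
Since $\tau/\eta=p/\sqrt\ell\le p$, the second claim follows.\hfill$\square$

\section{Proof of Theorem \ref{rate}}
The following lemma turns a population calculation into exactly feasible weights.

\begin{lemma}\label{feas}
Let $n\ge\max\{p^3,C\}$. Let $g$ be a fixed function of $|u^{(1)}|,\dots,|u^{(p)}|$ with values in $[\frac12,2]$, and put $m_j=\E[p\,g(u)|u^{(j)}|^2]$. If $m_1\ge1+2\gamma$, then w.h.p.\ there are weights $0\le a_i\le g(u_i)$ with $M(a)=\diag(m_1,\dots,m_p)/m_1$.
\end{lemma}
\begin{proof}
By phase symmetry, $\E[p\,g(u)uu^H]=\diag(m_1,\dots,m_p)$. Take $H$ from Lemma \ref{noise}, and $\delta$ with $M(\delta)=-H$ from Lemma \ref{corr}. Put $a_i=(g(u_i)+\delta_i)/m_1$. Then $0\le a_i\le(g(u_i)+\gamma)/(1+2\gamma)\le g(u_i)$.
\end{proof}

\emph{The example.} Let $q=p-2$ and $t_*^2=2(p+1)\gamma$. Then $t_*\asymp\sqrt\tau$, and we may assume $t_*\le\frac1{10}$. Put $\beta=5t_*$ and
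\[
\Theta_0=\nu\diag(1,\dots,1,\kappa^{-1},\kappa^{-1}),\qquad B=\diag(0,\dots,0,-1,1+\beta),\qquad A_t=I+tB,
\]
where $\nu\in[1,2]$ normalizes the trace. Let $\cS$ consist of the positive semidefinite matrices of trace $p$ in $\spn\{\Theta_0,\Theta_0B\}$. These are the matrices $\Theta_t=s_t\Theta_0A_t$ with $-1/(1+\beta)\le t\le1$, where $s_t\in[\frac12,2]$ normalizes the trace.

\emph{The residual at $t_*$ can be made small.} Write $t=t_*$ and $t'=(1+\beta)t=t+5t^2\le\frac32t$. Then
\[
\Tr A_t^{-1}-p=\frac{t-t'+2tt'}{(1-t)(1+t')}\le-t^2 .
\]
Take $g=\omega(A_t,\cdot)$, which has values in $[1-t,1+t']$. Jensen's inequality for the probability density $p|u^{(1)}|^2$, followed by (\ref{mom}), gives
\[
m_1\ge\frac{p+1}{\Tr A_t^{-1}+1}\ge1+\frac{t^2}{p+1}=1+2\gamma .
\]
Also $m_1=\dots=m_q$, and every $m_j$ equals $1+O(t)$. For the weights of Lemma \ref{feas}, the matrix $A_t-M(a)$ therefore vanishes except for its last two diagonal entries, which are $O(t)$. By (\ref{white}), the optimal value of (\ref{coca}) is at most
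\begin{equation}\label{opt}
CDt_*/\kappa .
\end{equation}

\emph{The residual near the truth is large.} Write the first $q$ coordinates of $u_i$ as $r_iw_i$ with $r_i>0$ and $\|w_i\|=1$. Take $Y$ and $h_i$ from Lemma \ref{cert} with $k=0$. The variables
\[
b_i=\frac pq\,r_i^2,\qquad b_i'=b_i\,u_i^HBu_i
\]
depend only on the last two coordinates of $u_i$, so they are independent of $w_i$. By (\ref{mom}) their means are $1$ and $\beta/(p+1)$, and their variances are at most $C/p^2$. Condition on the $w_i$ and use $0\le h_i\le2\mu q$. By Chebyshev's inequality, w.h.p.\ both $\frac1n\sum_ib_ih_i$ and $\frac1n\sum_ib_i'h_i$ lie within $C\mu/\sqrt n$ of their conditional means.

For any $t$ and any feasible weights, the leading $q\times q$ block of $R$ equals $\nu s_tE$, where
\[
E=I-\frac qn\sum_ia_i'w_iw_i^H,\qquad a_i'\le b_i+tb_i' .
\]
Here we used $\omega(A_t,u)\le1+t\,u^HBu$. As $h_i\ge0$ and $|t|\le1$,
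\[
\Tr(YE)\ge\mu q-\Big(1+\frac{t\beta}{p+1}\Big)\big(\mu q-\|F\|_F^2\big)-\frac{C\mu}{\sqrt n}
\ge\frac{\eta^2}2-|t|\beta\mu-\frac{C\mu}{\sqrt n}.
\]
We have $\mu/\sqrt n\le C\eta^2p^{-3/2}$ and $t_*\beta\mu\le C\eta^2$. So there is a constant $c_1>0$ such that $\Tr(YE)\ge\eta^2/4$ whenever $|t|\le c_1t_*$. For such $t$ we obtain $\|R\|\ge\|R\|_F\ge c\eta$.

Since $t_*/\eta\le Cn^{1/4}$, this exceeds (\ref{opt}) when $\kappa\ge CDn^{1/4}$. Every solution therefore has $|t|>c_1t_*$. Finally, $\log\chi(\Theta_t)\ge|\log(1-t)|\ge|t|/2$.\hfill$\square$

\section{Proofs of Propositions \ref{frob} and \ref{gmm}}
Here $p=3$, $n$ is large, and the lemmas are applied with $\alpha=0.01$. By the central limit theorem, each of the events $G_{11}\le-c/\sqrt n$ and $G_{11}\ge c/\sqrt n$ has probability at least $0.45$.

\begin{proof}[Proof of Proposition \ref{frob}]
Let $t_*^2=2\gamma\asymp n^{-1/2}$ and $\beta=K_3t_*\le1$, where the constant $K_3$ is chosen below. Put $\Theta_0=\nu\diag(1,1,\kappa^{-1})$ and $B=\diag(0,-1,1+\beta)$. Define $A_t$, $\Theta_t$ and $\cS$ as in Appendix D. Again $\nu\in[1,2]$ and $s_t\in[\frac12,2]$.

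For small $\epsilon\ge0$, consider the function
\[
g_\epsilon(u)=\omega(A_{t_*},u)\Big(1-\tfrac14\mathbf 1_{\{|u^{(1)}|^2\le\epsilon\}}\Big)\in[\tfrac12,2],
\]
and let $m_j(\epsilon)$ be its moments as in Lemma \ref{feas}. The constants in this paragraph do not depend on $K_3$. From $\omega(A_{t_*},u)=u^HA_{t_*}u+O(t_*^2)$ and (\ref{mom}),
\[
m_1(0)=1+\tfrac14\beta t_*+O(t_*^2),\qquad m_2(0)-(1-t_*)m_1(0)=\tfrac34t_*+O(t_*^2).
\]
The event $|u^{(1)}|^2\le\epsilon$ has probability $2\epsilon-\epsilon^2$, and on it $|u^{(2)}|^2$ has conditional mean at least $(1-\epsilon)/2$. Hence $m_1(0)-m_1(\epsilon)\le C\epsilon^2$ and $m_2(0)-m_2(\epsilon)\ge c\epsilon$. By continuity there is $\epsilon\le Ct_*$ with $m_2(\epsilon)=(1-t_*)m_1(\epsilon)$. For this $\epsilon$ and large $K_3$,
\[
m_1(\epsilon)\ge1+(K_3/4-C)t_*^2\ge1+2\gamma .
\]

Lemma \ref{feas} gives feasible weights for which $A_{t_*}-M(a)$ vanishes except for its last diagonal entry, which is $O(t_*)$. The optimal value is thus at most $CDt_*/\kappa$.

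On the other hand, for every $t$ and all feasible weights,
\[
\frac{R_{11}}{\nu s_t}\ge-G_{11}-tT,\qquad T=\frac3n\sum_i|u_i^{(1)}|^2\,u_i^HBu_i .
\]
The variable $T$ has mean $\beta/4$ and variance $O(1/n)$, so $|T|\le Ct_*$ w.h.p. If also $G_{11}\le-c/\sqrt n$, then $\|R\|\ge c/\sqrt n$ for all $|t|\le c_1t_*$, where $c_1$ is a small constant. For $\kappa\ge CDn^{1/4}$ these values of $t$ are not optimal.

The first two diagonal entries of $\Theta_t$ differ by $\nu s_tt$, while those of $\Theta_0$ are equal. So every solution has Frobenius error at least $ct_*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gmm}]
Put $\Theta_0=\nu\diag(1,\kappa^{-1},\kappa^{-1})$, $A_t=\diag(1,1-t,1+2t)$ and
\[
\varphi_n(t)=\frac3n\sum_i|u_i^{(1)}|^2\,\omega(A_t,u_i),\qquad\varphi(t)=\E\varphi_n(t).
\]
By (\ref{mom}), $\varphi(0)=1$ and $\varphi'(0)=\frac14$. By dominated convergence, $\varphi(t)\to0$ as $t\to1$. Fix $0<t_1<t_2<1$ with $\varphi(t_1)>1>\varphi(t_2)$. Let $\cS$ be the segment of matrices $s_t\Theta_0A_t$ of trace $3$ with $0\le t\le t_2$. Here $\nu\in[1,3]$ and $s_t\in[\frac12,1]$.

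The GMM residual has $R_{11}=\nu s_t(1-\varphi_n(t))$, and all its other entries are $O(\kappa^{-1/2})$. With probability at least $0.4$, both $\varphi_n(0)=1+G_{11}$ and $\varphi_n(t_1)$ are at least $1+c/\sqrt n$, and $\varphi_n(t_2)<1$.

On this event, concavity of $\varphi_n$ makes the objective at least $c/\sqrt n$ throughout $[0,t_1]$. At a point of $(t_1,t_2)$ where $\varphi_n=1$, the objective is at most $CD/\sqrt\kappa$. For $\kappa\ge CD^2n$, every global solution therefore has $t>t_1$, and so $\chi\ge1+2t_1$.
\end{proof}

\end{document}
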